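# ON THE CHOICE OF LOWER LEVEL MULTIPLIERS IN VECTOR GENERALIZED SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study continuously differentiable vector generalized semi-infinite problems with compact, upper semicontinuous index sets. Under the extended Mangasarian-Fromovitz constraint qualification (EMFCQ), properly efficient points are known to satisfy a Karush-Kuhn-Tucker condition with positive weights. Both the hypothesis and the conclusion involve all Fritz John multipliers of the lower level problem. We show that in both places one may use any *admissible* subset of them.

If the lower level data at the reference point are $C^2$, it suffices to keep the multipliers whose Lagrangian Hessian has at most $\max\{\kappa-2,0\}$ negative eigenvalues on the common kernel of the active gradients. Here $\kappa$ is the corank of these gradients, and the bound is sharp. If these data are real analytic, the admissible sets are the only compact sets that give a generally valid rule. In the analytic case and under EMFCQ, the resulting conditions characterize local proper efficiency up to higher order terms in the objectives.

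**KEYWORDS:** vector optimization, generalized semi-infinite programming, proper efficiency, degenerate lower level problem, index of the Hessian.

**MSC:** 90C29, 90C34, 90C46, 90C31.

**RESUMEN**

Para problemas vectoriales semi-infinitos generalizados de clase $C^1$, con conjuntos de índices compactos y semicontinuos superiormente, probamos que la regla de Karush-Kuhn-Tucker y la condición EMFCQ pueden restringirse a cualquier conjunto admisible de multiplicadores del nivel inferior. Si los datos de ese nivel son de clase $C^2$, obtenemos una cota óptima para el índice del hessiano. Si son analíticos, demostramos resultados recíprocos.

**PALABRAS CLAVE:** optimización vectorial, programación semi-infinita generalizada, eficiencia propia, nivel inferior degenerado.

## 1. INTRODUCTION

The subject of this paper is the vector generalized semi-infinite problem

$$VGSIP:\quad \text{"min"}\ f(x)=(f_1(x),\dots,f_p(x))\ \text{ s.t. } x\in M,$$

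where

$$M=\{x\in\mathbb R^n\mid G(x,y)\ge0,\ y\in Y(x)\},\qquad Y(x)=\{y\in\mathbb R^m\mid v_l(x,y)\ge0,\ l\in L\}$$

and $L$ is a finite set with $0\notin L$. Our standing assumptions are those of [11]:

- The functions $f_i$, $G$ and $v_l$ are of class $C^1$.
- The mapping $Y$ is upper semicontinuous and has compact values.

Gradients are row vectors. The relations $z\leqq w$ and $z<w$ are meant componentwise, $\max z$ is the largest component of $z$, and $e=(1,\dots,1)^\top$. We fix $\bar x\in M$ and write $Df$ for the Jacobian $Df(\bar x)$.

**Definition 1.1.** (a) The point $\bar x$ is *locally weakly efficient* if $\max(f(x)-f(\bar x))\ge0$ for all $x\in M$ near $\bar x$.

(b) It is *locally properly efficient with constant $K>0$* if it has a neighbourhood $U$ with the following property. Whenever $x\in M\cap U$ and $f_i(x)<f_i(\bar x)$, some index $j$ satisfies $f_j(x)>f_j(\bar x)$ and

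$$f_i(\bar x)-f_i(x)\le K\,(f_j(x)-f_j(\bar x)).$$

For $U=\mathbb R^n$ this is *proper efficiency* in the sense of Geoffrion [7].

As in [12, 18], we treat $G$ and the functions $v_l$ symmetrically. Put

$$I=\{0\}\cup L,\qquad g_0=G,\qquad g_l=-v_l\ \ (l\in L),\qquad g=(g_k)_{k\in I},\qquad \bar g=g(\bar x,\cdot).$$

Every point of the compact set $Y_0=\{y\in Y(\bar x)\mid G(\bar x,y)=0\}$ solves the *lower level problem* of minimizing $G(\bar x,\cdot)$ on $Y(\bar x)$. Let $\Delta$ be the unit simplex of $\mathbb R^I$. For $y\in Y_0$ let $I(y)=\{k\in I\mid\bar g_k(y)=0\}$. The lower level Lagrangian and the non-empty set of Fritz John multipliers at $y$ are

$$\mathcal L(x,y,\theta)=\theta^\top g(x,y),\qquad F(y)=\{\theta\in\Delta\mid\theta_k=0\ (k\notin I(y)),\ \theta^\top D\bar g(y)=0\}.$$

The set $\mathcal F=\{(y,\theta)\mid y\in Y_0,\ \theta\in F(y)\}$ is compact. For $E\subset\mathcal F$ and $R\ge1$ we consider two conditions.

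- **EMFCQ($E$):** some $d\in\mathbb R^n$ satisfies $D_x\mathcal L(\bar x,y,\theta)d>0$ for all $(y,\theta)\in E$.
- **KKT($E,R$):** there are $\lambda\in[1,R]^p$, an integer $0\le q\le n$, and $(y^j,\theta^j)\in E$, $\mu_j\ge0$, $j=1,\dots,q$, with

$$\lambda^\top Df=\sum_{j=1}^q\mu_jD_x\mathcal L(\bar x,y^j,\theta^j).\tag{1.1}$$

EMFCQ($\mathcal F$) is the usual EMFCQ, see [11, 13]. The main theorem of Guerra-Vázquez, Hernández-Rebollar and Rückmann can be written as follows.

**Theorem 1.1.** [11, Theorem 3.3] If $\bar x$ is properly efficient and EMFCQ($\mathcal F$) holds, then KKT($\mathcal F,R$) holds for some $R\ge1$.

When the lower level problem is degenerate, $\mathcal F$ can be large. Then the hypothesis of Theorem 1.1 is restrictive and its conclusion says little. Our aim is to determine which multipliers are needed. We introduce *admissible* subsets of $\mathcal F$, among them $\mathcal F$ itself, and prove the following.

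- Theorem 1.1 holds with any admissible set in place of $\mathcal F$ (Theorem 3.1).
- If $\bar g$ is $C^2$, it holds for the multipliers obeying an explicit bound on the index of $D_y^2\mathcal L$. This bound cannot be lowered (Theorem 3.2 and Example 3.2).
- If $\bar g$ is real analytic, then for each compact non-admissible set the rule fails in some problem with the same $\bar g$ (Theorem 3.3).
- If $\bar g$ is real analytic and EMFCQ holds, our conditions describe exactly the Jacobians $Df$ that are compatible with local proper efficiency (Theorem 3.4).

The scalar rule based on $\mathcal F$ is due to Jongen, Rückmann and Stein [13]. Other constraint qualifications and nonsmooth data are treated in [19, 4]. Rückmann and Stein [17] and Stein [18] strengthened the rule for linear and convex lower level problems, respectively. Our results need neither convexity nor a constraint qualification at the lower level.

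Theorem 3.2 has two further predecessors. First, Rockafellar [16] and Gollan [9] used second and higher order conditions to discard multipliers from estimates for optimal value functions. For recent directional estimates see [3, 15]. Second, multipliers with a bounded Hessian index are central to the work of Arutyunov [1], and improved bounds at abnormal minimizers are given by Arutyunov and Karamzin [2]. These are necessary conditions for a single minimization problem. Here we have to show that the multipliers obeying the sharp bound control every first order perturbation of the lower level problem, at all its minimizers simultaneously.

Section 2 introduces admissible sets and proves the index estimate. The optimality conditions, their converses and two examples follow in Section 3. Section 4 summarizes the results and their scope.

## 2. NOTATIONS AND LEMMAS

We write $\mathrm{conv}(A)$ for the convex hull of a set $A$ and $\mathrm{co}(A)$ for the convex cone it generates, with $\mathrm{co}(\emptyset)=\{0\}$. The contingent cone $\Gamma^*(\bar x,M)$ consists of all $d$ such that $\bar x+t^\nu d^\nu\in M$ for some $t^\nu\downarrow0$ and $d^\nu\to d$. For $E\subset\mathcal F$ put

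$$E(y)=\{\theta\mid(y,\theta)\in E\},\qquad V_E=\{D_x\mathcal L(\bar x,y,\theta)\mid(y,\theta)\in E\}.$$

Three classical facts will be used.

- **Cones.** If $A\subset\mathbb R^n$ is compact and $0\notin\mathrm{conv}(A)$, then $\mathrm{co}(A)$ is closed. Each element of $\mathrm{co}(A)$ is a non-negative combination of at most $n$ elements of $A$.
- **Curve selection** [14]. Let $A$ be defined by finitely many strict inequalities between real analytic functions, and let $a\in\mathrm{cl}\,A$. Then some continuous curve $\gamma$ on $[0,1]$ satisfies $\gamma(0)=a$ and $\gamma((0,1])\subset A$.
- **Brouwer degree** [5, Chapter 1]. Let $B$ map the closed unit ball of an $s$-dimensional Euclidean space continuously into $\mathbb R^s$, with $\beta=\min_{\|h\|=1}\|B(h)\|>0$. Every continuous map at uniform distance less than $\beta$ from $B$ has the same degree with respect to $0$. If $B$ is $C^1$ and all its zeros are regular, then the degree has the parity of the number of zeros.

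If $g(x,y)<0$, then $y\in Y(x)$ and $G(x,y)<0$. Hence

$$\max g(x,y)\ge0\quad\text{for all }x\in M,\ y\in\mathbb R^m.\tag{2.1}$$

Since $\bar x\in M$, we also have $Y_0=\{y\mid\bar g(y)\leqq0\}$. For $y\in Y_0$ define

$$T(y)=\{w\in\mathbb R^I\mid\bar g(y^\nu)\leqq t^\nu w^\nu\text{ for some }y^\nu\to y,\ t^\nu\downarrow0,\ w^\nu\to w\}.$$

This is a localized tangent cone to the extended image of $\bar g$, in the spirit of image space analysis [8].

**Definition 2.1.** A set $E\subset\mathcal F$ is *admissible* if it is compact and if for all $y\in Y_0$ and $w\in T(y)$ there is $\theta\in E(y)$ with $\theta^\top w\ge0$.

Admissibility depends on $\bar g$ only. For example, suppose that all $\bar g_k$ are convex and $\theta\in F(y)$. Then $\theta^\top\bar g\ge0$ everywhere, so $\theta^\top w\ge0$ on $T(y)$. In this case every compact $E\subset\mathcal F$ with $E(y)\ne\emptyset$ for all $y\in Y_0$ is admissible; compare [17, 18].

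**Lemma 2.1.** Let $y\in Y_0$ and $w\in T(y)$.

(i) If $\beta>0$, $h\in\mathbb R^m$ and $w'_k\ge\beta w_k+D\bar g_k(y)h$ for all $k\in I(y)$, then $w'\in T(y)$.

(ii) Let $\bar g$ be real analytic, $\varepsilon>0$, and $U$ a neighbourhood of $y$. Then for every sufficiently small $t>0$ there is $y'\in U$ with $\bar g(y')<t(w+\varepsilon e)$.

**Proof.** (i) Take sequences as in the definition of $T(y)$ and put $\tau^\nu=t^\nu/\beta$. Then

$$\bar g(y^\nu+\tau^\nu h)\leqq\tau^\nu\big(\beta w+D\bar g(y)h+o(1)\big).$$

This gives the required inequalities for $k\in I(y)$. For $k\notin I(y)$, the $k$-th component on the left has a negative limit, so it is eventually smaller than $\tau^\nu w_k'$.

(ii) The point $(y,0)$ lies in the closure of $\{(y',t)\mid t>0,\ \bar g(y')<t(w+\varepsilon e)\}$. Apply curve selection and shorten the curve so that its first component stays in $U$. By continuity, its second component takes all sufficiently small positive values. △

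**Lemma 2.2.** Let $E$ be admissible and let $wd>0$ for all $w\in V_E$. Then $\bar x+td\in M$ for all sufficiently small $t>0$.

**Proof.** Otherwise there are $t^\nu\downarrow0$ and $y^\nu\in Y(\bar x+t^\nu d)$ with $g(\bar x+t^\nu d,y^\nu)\leqq0$. By the assumption on $Y$ we may suppose that $y^\nu\to y$. Then $\bar g(y)\leqq0$, so $y\in Y_0$. Continuous differentiability gives

$$\bar g(y^\nu)\leqq t^\nu\big(-D_xg(\bar x,y)d+o(1)\big).$$

Thus $-D_xg(\bar x,y)d\in T(y)$. Admissibility yields $\theta\in E(y)$ with $D_x\mathcal L(\bar x,y,\theta)d\le0$, a contradiction. △

The next lemma is a version of the familiar relation between trade-offs and weights, which goes back to [7]. For $z\in\mathbb R^p$ let

$$\psi_R(z)=\max_{\lambda\in[1,R]^p}\lambda^\top z=R\sum_{z_i>0}z_i-\sum_{z_i<0}|z_i|.$$

**Lemma 2.3.** If $\bar x$ is locally properly efficient with constant $K$, and $R=\max\{1,(p-1)K\}$, then

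$$\psi_R(f(x)-f(\bar x))\ge0\quad\text{for all }x\in M\text{ near }\bar x.\tag{2.2}$$

Conversely, if (2.2) holds for some $R\ge1$, then $\bar x$ is locally properly efficient.

**Proof.** Let $z=f(x)-f(\bar x)$, and let $z_i$ be its smallest component. Only the case $z_i<0$ needs attention. Proper efficiency gives $z_j>0$ with $|z_i|\le Kz_j$. At most $p-1$ components are negative, so $\psi_R(z)\ge Rz_j-(p-1)|z_i|\ge0$. Conversely, $\psi_R(z)\ge0$ implies $\max z>0$ and $|z_i|\le pR\max z$. △

We now construct a particular admissible set by smoothing. Fix an even $C^\infty$ probability density $\rho$ on $\mathbb R^I$ with support in $[-1,1]^I$. For $\eta>0$ put

$$\Phi_\eta(w)=\int\max(w+\eta\zeta)\,\rho(\zeta)\,d\zeta.$$

This function is $C^\infty$ and non-decreasing in each variable. It satisfies

$$\max w\le\Phi_\eta(w)\le\max w+\eta,\qquad\Phi_\eta(w+\tau e)=\Phi_\eta(w)+\tau\quad(\tau\in\mathbb R),$$

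the first inequality being Jensen's. Hence $D\Phi_\eta(w)^\top\in\Delta$. The $k$-th partial derivative vanishes when $w_k<\max w-2\eta$.

For $\varepsilon>0$ let $\Omega_\varepsilon$ be the set of pairs $(z,\theta)\in\mathbb R^m\times\Delta$ for which there are $\eta,\sigma\in(0,\varepsilon]$, $u\in\mathbb R^I$ and $a\in\mathbb R^m$ such that

- $\|u\|\le\varepsilon$ and $\|z-a\|\le\varepsilon$,
- $z$ is a global minimizer of $\Psi(y')=\Phi_\eta(\bar g(y')-u)+\sigma\|y'-a\|^2$,
- $\theta^\top=D\Phi_\eta(\bar g(z)-u)$.

Define

$$E^*=(Y_0\times\Delta)\cap\bigcap_{\varepsilon>0}\mathrm{cl}\,\Omega_\varepsilon.$$

**Lemma 2.4.** The set $E^*$ is an admissible subset of $\mathcal F$. In particular, $\mathcal F$ is admissible.

**Proof.** Compactness is clear. Let $(y,\theta)\in E^*$ be the limit of pairs $(z^\nu,\theta^\nu)\in\Omega_{1/\nu}$. Stationarity of $z^\nu$ gives $\|(\theta^\nu)^\top D\bar g(z^\nu)\|\le2/\nu^2$. Moreover, $\theta_k^\nu=0$ for $k\notin I(y)$ and large $\nu$. Hence $\theta\in F(y)$.

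Now let $y\in Y_0$ and $w\in T(y)$, with corresponding sequences $y^\nu,t^\nu,w^\nu$. Put $\eta^\nu=t^\nu/\nu$ and $\sigma^\nu=\sqrt{t^\nu}$. After adding $(2/\nu)e$ to $w^\nu$ we have

$$\bar g(y^\nu)-t^\nu w^\nu\leqq-2\eta^\nu e.$$

On $\mathbb R^m\times[0,t^\nu]$ consider

$$J^\nu(y',\tau)=\Phi_{\eta^\nu}(\bar g(y')-\tau w^\nu)+\sigma^\nu\|y'-y^\nu\|^2.$$

We have $J^\nu(y^\nu,t^\nu)\le-\eta^\nu<0$, while (2.1) gives

$$J^\nu(y',\tau)\ge-\tau\|w^\nu\|+\sigma^\nu\|y'-y^\nu\|^2.$$

Therefore $J^\nu$ has a global minimizer $(z^\nu,\tau^\nu)$, and this minimizer satisfies $\tau^\nu>0$ and $\|z^\nu-y^\nu\|^2\le\sqrt{t^\nu}\,\|w^\nu\|\to0$.

Let $(\theta^\nu)^\top=D\Phi_{\eta^\nu}(\bar g(z^\nu)-\tau^\nu w^\nu)$. Since $\tau^\nu>0$, we have $D_\tau J^\nu(z^\nu,\tau^\nu)\le0$, that is, $(\theta^\nu)^\top w^\nu\ge0$. For each $\varepsilon>0$, the pair $(z^\nu,\theta^\nu)$ eventually belongs to $\Omega_\varepsilon$. So any accumulation point $\theta$ of $(\theta^\nu)$ satisfies $(y,\theta)\in E^*$ and $\theta^\top w\ge0$. △

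For $y\in Y_0$ define the common kernel and the corank of the active gradients by

$$S(y)=\{h\in\mathbb R^m\mid D\bar g_k(y)h=0,\ k\in I(y)\},$$

$$\kappa(y)=|I(y)|-\operatorname{rank}\{D\bar g_k(y)\mid k\in I(y)\}.$$

These gradients include $D_yG(\bar x,y)$, and $\kappa(y)\ge1$ because $F(y)\ne\emptyset$. If $\bar g$ is $C^2$, let $\operatorname{ind}(y,\theta)$ be the largest dimension of a subspace of $S(y)$ on which $D_y^2\mathcal L(\bar x,y,\theta)$ is negative definite.

The following lemma is the main technical step. The first half of its proof is a penalty argument of the kind used in [1] and gives the bound $\kappa(y)-1$. The second half gains one more unit from global minimality and the classical parity of the degree of an even map.

**Lemma 2.5.** If $\bar g$ is $C^2$, then $\operatorname{ind}(y,\theta)\le\max\{\kappa(y)-2,0\}$ for all $(y,\theta)\in E^*$.

**Proof.** Write $I(y)=\{0,\dots,s\}$, $S=S(y)$ and $\kappa=\kappa(y)$. Put

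$$b=(\bar g_1-\bar g_0,\dots,\bar g_s-\bar g_0),\qquad c=\theta^\top\bar g,\qquad H=D^2c(y).$$

Then $b(y)=0$, $c(y)=0$, $Dc(y)=0$ and

$$\bar g_0=c-\sum_{k=1}^s\theta_kb_k,\qquad\bar g_k=\bar g_0+b_k\quad(k=1,\dots,s).\tag{2.3}$$

It follows that $\ker Db(y)=S$ and that $Db(y)$ has rank $r=s+1-\kappa$.

*Step 1: the approximating minimizers.* Choose $(z^\nu,\theta^\nu)\in\Omega_{1/\nu}$ converging to $(y,\theta)$, with associated $\eta^\nu,\sigma^\nu,u^\nu,a^\nu,\Psi^\nu$. On a fixed small ball $U$ about $y$, and for large $\nu$, the indices outside $I(y)$ never attain the maximum in the integral defining $\Phi_{\eta^\nu}(\bar g(y')-u^\nu)$. Hence

$$\Phi_{\eta^\nu}(\bar g(y')-u^\nu)=\bar g_0(y')+\varphi^\nu(b(y')),\qquad y'\in U,$$

where $\varphi^\nu$ is smooth and $D\varphi^\nu(b(z^\nu))=(\theta_1^\nu,\dots,\theta_s^\nu)$. Put

$$c^\nu=(\theta^\nu)^\top\bar g+\sigma^\nu\|\cdot-a^\nu\|^2.$$

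Then $c^\nu\to c$ in $C^2(U)$. On $U$ we have $\Psi^\nu=c^\nu+\chi^\nu\circ b$, where $\chi^\nu$ is smooth and $D\chi^\nu(b(z^\nu))=0$. Since $z^\nu$ minimizes $\Psi^\nu$, we obtain:

(a) $Dc^\nu(z^\nu)=0$.

(b) $D^2c^\nu(z^\nu)$ is positive semidefinite on $\ker Db(z^\nu)$.

(c) $c^\nu(y')\ge c^\nu(z^\nu)$ for all $y'\in U$ with $b(y')=b(z^\nu)$.

*Step 2: the bound $\kappa-1$.* Let $H$ be negative definite on a subspace $W\subset S$, and let $Z=W\oplus S^\perp$. Since $Z\cap\ker Db(y)=W$, compactness of the unit sphere of $Z$ gives $C>0$ such that $H-2C\,Db(y)^\top Db(y)$ is negative definite on $Z$. Put

$$\tilde c^\nu=c^\nu-C\|b-b(z^\nu)\|^2.$$

By continuity there is $\delta\in(0,1)$ such that, for all large $\nu$ and all $y'$ with $\|y'-z^\nu\|\le\delta$,

$$y'\in U\quad\text{and}\quad D^2\tilde c^\nu(y')\text{ is negative definite on }Z.\tag{2.4}$$

The quadratic forms $D^2\tilde c^\nu(z^\nu)$ and $D^2c^\nu(z^\nu)$ agree on $\ker Db(z^\nu)$. By (b) and (2.4), $Db(z^\nu)$ is therefore injective on $Z$. Thus $\dim W+r\le s$, that is, $\dim W\le\kappa-1$. This settles the case $\kappa=1$.

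It remains to exclude the case $\kappa\ge2$ and $\dim W=\kappa-1$. In that case $\dim Z=s$ and $r<s$.

*Step 3: a unique regular zero.* By (a), $D\tilde c^\nu(z^\nu)=0$. Together with (2.4), this gives $\tilde c^\nu(z^\nu+h)<\tilde c^\nu(z^\nu)$ for $h\in Z$ with $0<\|h\|\le\delta$. In view of (c), the map

$$B^\nu(h)=b(z^\nu+h)-b(z^\nu),\qquad h\in Z,\ \|h\|\le\delta,$$

vanishes only at $h=0$. This zero is regular by Step 2.

*Step 4: a map of even degree.* Write $h\in Z$ as $h_1+h_2$ with $h_1\in W$ and $h_2\in S^\perp$. Define $B:Z\to\mathbb R^s$ by

$$B(h)=Db(y)h_2+\tfrac12D^2b(y)[h_1,h_1].$$

As $t\downarrow0$, Taylor's formula gives, uniformly for bounded $h$,

$$\begin{aligned}b(y+th_1+t^2h_2)&=t^2B(h)+o(t^2),\\ c(y+th_1+t^2h_2)&=\tfrac12t^2h_1^\top Hh_1+o(t^2).\end{aligned}\tag{2.5}$$

Suppose that $B(h)=0$. If $h_1\ne0$, then (2.3) and (2.5) show that all components of $\bar g(y+th_1+t^2h_2)$ with $k\in I(y)$ are negative for small $t>0$. The others are negative by continuity, which contradicts (2.1). So $h_1=0$, and then $h_2\in S\cap S^\perp=\{0\}$. Consequently $\beta=\min_{\|h\|=1}\|B(h)\|>0$.

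By Sard's theorem and $r<s$, the polynomial map $B$ has a regular value $\omega$ outside the range of $Db(y)$ with $\|\omega\|<\beta$. The reflection $h_1+h_2\mapsto-h_1+h_2$ preserves both $B$ and the unit ball. It fixes no solution of $B(h)=\omega$, because every solution has $h_1\ne0$. The solutions in the unit ball therefore come in pairs. Hence $B-\omega$ has even degree, and so has $B$.

*Step 5: the contradiction.* By (2.5) we can first fix a small $t\in(0,\delta)$ and then take $\nu$ so large that the map

$$h\longmapsto t^{-2}B^\nu(th_1+t^2h_2)$$

has uniform distance less than $\beta$ from $B$ on the unit ball of $Z$. Its degree is even by Step 4. By Step 3 it has exactly one zero, which is regular, so its degree is odd. △

## 3. OPTIMALITY CONDITIONS WITH SELECTED LOWER LEVEL MULTIPLIERS

We prove

- necessary conditions for locally weakly and locally properly efficient points (Theorems 3.1 and 3.2), and
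- converse statements for real analytic $\bar g$ (Theorems 3.3 and 3.4).

**Theorem 3.1.** Let $E$ be admissible and let EMFCQ($E$) hold.

(i) If $\bar x$ is locally weakly efficient, then (1.1) holds with some $\lambda$ in the unit simplex of $\mathbb R^p$, $q\le n$, $\mu_j\ge0$ and $(y^j,\theta^j)\in E$.

(ii) If $\bar x$ is locally properly efficient with constant $K$, then KKT($E,R$) holds with $R=\max\{1,(p-1)K\}$.

**Proof.** Let $\Lambda$ be the unit simplex in case (i) and $[1,R]^p$ in case (ii). By Definition 1.1 and Lemma 2.3,

$$\max_{\lambda\in\Lambda}\lambda^\top(f(x)-f(\bar x))\ge0\quad\text{for all }x\in M\text{ near }\bar x.\tag{3.1}$$

The set $V_E$ is compact, and EMFCQ($E$) gives $0\notin\mathrm{conv}(V_E)$. Hence $\mathrm{co}(V_E)$ is closed.

Suppose that this cone does not meet the compact convex set $\{\lambda^\top Df\mid\lambda\in\Lambda\}$. Separation yields $d$ with

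$$\max_{\lambda\in\Lambda}\lambda^\top Df\,d<0,\qquad wd\ge0\quad(w\in V_E).$$

Add to $d$ a small positive multiple of the vector from EMFCQ($E$). The first inequality is preserved and the others become strict. By Lemma 2.2, $\bar x+td\in M$ for small $t>0$. Inserting these points into (3.1), dividing by $t$ and letting $t\downarrow0$ contradicts the first inequality.

So the two sets meet, which gives (1.1) with $q\le n$. △

By Lemma 2.4, Theorem 1.1 follows from the choice $E=\mathcal F$. A smaller admissible set weakens the hypothesis and strengthens the conclusion at the same time. Under the hypotheses of Theorem 1.1 we obtain KKT($E,R$) for *every* admissible $E$, with one common $R$.

The next theorem gives a choice that can be read off from derivatives.

**Theorem 3.2.** Let $\bar g$ be $C^2$ and put

$$\mathcal F_2=\{(y,\theta)\in\mathcal F\mid\operatorname{ind}(y,\theta)\le\max\{\kappa(y)-2,0\}\}.$$

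If EMFCQ($\mathcal F_2$) holds, then assertions (i) and (ii) of Theorem 3.1 hold with $E=\mathcal F_2$.

**Proof.** By Lemmas 2.4 and 2.5, $E^*$ is admissible and contained in $\mathcal F_2$. Thus EMFCQ($E^*$) holds. Theorem 3.1 provides multipliers in $E^*$, and hence in $\mathcal F_2$. △

In particular, $D_y^2\mathcal L(\bar x,y^j,\theta^j)$ is positive semidefinite on $S(y^j)$ whenever $\kappa(y^j)\le2$. This covers all points at which the rank of the active gradients $D_yv_l$ falls short of their number by at most one.

The first example below shows that both the conclusion and the hypothesis of Theorem 1.1 are strictly improved. The second shows that the index bound is optimal.

**Example 3.1.** For $a,a'\in\mathbb R^2$ let

- $n=m=p=2$ and $\bar x=0$,
- $G(x,y)=y_1^2-y_2^2+\|y\|^4+a^\top x$,
- $v_1(x,y)=y_1^2-y_2^2-(a')^\top x$ and $v_2(x,y)=1-\|y\|^2$.

Then $Y_0=\{0\}$, $S(0)=\mathbb R^2$, $\kappa(0)=2$ and $F(0)=\{(\alpha,1-\alpha,0)\mid\alpha\in[0,1]\}$. The Hessian of the Lagrangian at $y=0$ is $(2\alpha-1)\operatorname{diag}(2,-2)$, so only $\alpha=1/2$ belongs to $\mathcal F_2$. Up to transposition,

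$$V_{\mathcal F}=\mathrm{conv}\{a,a'\},\qquad V_{\mathcal F_2}=\{(a+a')/2\}.$$

First take $a=(1,0)^\top$, $a'=(0,1)^\top$ and $f(x)=(x_1,\,2x_1+x_2)$. Both EMFCQ and KKT($\mathcal F,1$) hold, so Theorem 1.1 does not exclude the origin. However, $\lambda^\top Df=(\lambda_1+2\lambda_2,\lambda_2)$ is not a multiple of $(1,1)$ for any $\lambda$ in the unit simplex. By Theorem 3.2, the origin is not even locally weakly efficient.

Now take $a=(3,3)^\top$, $a'=(-1,-1)^\top$ and $f(x)=x$. Put $z=x_1+x_2$. On $Y(x)$ we have $G\ge2z$. For small $z<0$, the point $y=(\sqrt{-z},0)\in Y(x)$ gives $G=2z+z^2<0$. Thus $M$ coincides near the origin with $\{x\mid x_1+x_2\ge0\}$, and the origin is locally properly efficient. EMFCQ fails because $0\in V_{\mathcal F}$. But EMFCQ($\mathcal F_2$) holds, so Theorem 3.2 applies. △

**Example 3.2.** Let $s\ge2$. For $y=(y_1,\hat y)\in\mathbb R\times\mathbb R^{s-1}$ put

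$$Q(y)=(y_1^2-\|\hat y\|^2,\ 2y_1\hat y).$$

On each plane containing the first axis, $Q$ is complex squaring. Hence $Q$ maps onto $\mathbb R^s$ and $\|Q(y)\|=\|y\|^2$. Let $a^0,\dots,a^s$ be the vertices of a simplex in $\mathbb R^s$ whose interior contains the closed unit ball. Then $\max_k(a^k)^\top z>\|z\|$ for $z\ne0$. With $x=(\xi,\zeta)\in\mathbb R^s\times\mathbb R$ define

- $g_k(x,y)=(a^k)^\top(Q(y)-\xi)-\|y\|^2+\zeta$ for $k=0,\dots,s$,
- $g_{s+1}(x,y)=\|y\|^2-1-\|\xi\|^2$,
- $f_i(x)=\zeta-\xi_1$ for $i=1,\dots,p$.

The constraint $g_{s+1}\le0$ ensures the standing assumption on $Y$. If $Q(y)\ne\xi$, then

$$\max_{k\le s}g_k(x,y)>\|Q(y)-\xi\|-\|Q(y)\|+\zeta\ge\zeta-\|\xi\|.$$

If $Q(y)=\xi$, then $g_k(x,y)=\zeta-\|\xi\|$ for all $k\le s$, and $g_{s+1}(x,y)<0$. Therefore $M=\{x\mid\zeta\ge\|\xi\|\}$. The point $\bar x=0$ minimizes every $f_i$ on $M$, so it is properly efficient.

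Here $Y_0=\{0\}$, $S(0)=\mathbb R^s$ and $\kappa(0)=s+1$. For $\theta\in F(0)$ let $a(\theta)=\sum_{k\le s}\theta_ka^k$. Then $D_x\mathcal L(0,0,\theta)=(-a(\theta)^\top,1)$, so EMFCQ holds.

Any identity (1.1) with non-negative $\lambda\ne0$ expresses $(1,0,\dots,0)^\top$ as a convex combination of the vectors $a(\theta^j)$. Thus $a_1(\theta^j)\ge1$ for some $j$ with $\mu_j>0$. For this $j$,

$$\mathcal L(0,(0,\hat y),\theta^j)=-(1+a_1(\theta^j))\|\hat y\|^2,$$

and hence $\operatorname{ind}(0,\theta^j)\ge s-1=\kappa(0)-2$. So the bound in Theorem 3.2 cannot be lowered for any corank $\kappa\ge3$, even for polynomial data satisfying EMFCQ. For $\kappa\le2$ it is already zero. △

We turn to the converse statements. The first shows that admissibility cannot be weakened when $\bar g$ is analytic.

**Theorem 3.3.** Let $\bar g$ be real analytic and let $E\subset\mathcal F$ be compact but not admissible. For every $p\ge1$ there is a VGSIP with $n=1$ and $C^\infty$ data $\tilde f,\tilde g$, satisfying the standing assumptions, such that

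- $\tilde g(0,\cdot)=\bar g$,
- the point $0$ is locally properly efficient and satisfies EMFCQ($E$),
- at this point, (1.1) has no solution with non-negative $\lambda\ne0$, $\mu_j\ge0$ and $(y^j,\theta^j)\in E$.

**Proof.** There are $y^0\in Y_0$ and $w\in T(y^0)$ with $\theta^\top w<0$ for all $\theta\in E(y^0)$. Since $E$ is compact, there are $\varepsilon>0$ and an open ball $U$ about $y^0$ such that

$$\theta^\top w+\varepsilon<0\quad\text{for all }(y,\theta)\in E\text{ with }y\in U.$$

Choose compactly supported $C^\infty$ functions $\chi_1,\chi_2$ with values in $[0,1]$ such that $\chi_1=1$ near $y^0$, $\operatorname{supp}\chi_1\subset U$, and $\chi_2=1$ on $Y_0\cup U$. Put

$$u(y)=-\chi_1(y)(w+\varepsilon e)+(\chi_2(y)-\chi_1(y))e,$$

$$\tilde g(x,y)=\bar g(y)+xu(y),\qquad\tilde f_i(x)=-x.$$

The new index sets lie in the compact set $Y(\bar x)\cup\operatorname{supp}u$, and the index set mapping has a closed graph. So the standing assumptions hold. The point $0$ is feasible and has the same sets $Y_0$ and $\mathcal F$. Moreover, $\theta^\top u(y)>0$ on $E$, which is EMFCQ($E$) with $d=1$.

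By Lemma 2.1(ii), for every small $t>0$ there is $y'$ with $\chi_1(y')=1$ and $\tilde g(t,y')=\bar g(y')-t(w+\varepsilon e)<0$. Hence all feasible points near $0$ are non-positive, and $0$ is locally properly efficient. Finally, the left-hand side of (1.1) equals $-\sum_i\lambda_i<0$, whereas the right-hand side is non-negative. △

The last theorem shows that, for analytic $\bar g$ and under EMFCQ, no necessary condition on $Df$ for local proper efficiency can be stronger than Theorem 3.1(ii). It also contains a sufficient condition that needs no convexity. The use of a whole family of convex approximations is in the spirit of Demyanov's exhausters [6]. The modification of the objective follows an idea of Gould and Tolle [10].

**Theorem 3.4.** Let $\bar g$ be real analytic, and consider the following statements.

(a) There is $R\ge1$ such that KKT($E,R$) holds for every admissible $E$.

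(b) There is a $C^1$ map $\tilde f:\mathbb R^n\to\mathbb R^p$ with $\tilde f(\bar x)=f(\bar x)$ and $D\tilde f(\bar x)=Df$ for which $\bar x$ is locally properly efficient on $M$.

Then:

(i) Statement (a) implies (b). Under EMFCQ the two are equivalent.

(ii) Suppose that for some $R\ge1$ and every admissible $E$, the origin is an interior point of

$$\{\lambda^\top Df\mid\lambda\in[1,R]^p\}-\mathrm{co}(V_E).$$

Then $\bar x$ is locally properly efficient for $f$ itself.

**Proof.** For $d\in\Gamma^*(\bar x,M)$ consider the compact set

$$E_d=\{(y,\theta)\in\mathcal F\mid D_x\mathcal L(\bar x,y,\theta)d\ge0\}.$$

**Proposition 3.1.** If $\bar g$ is real analytic and $d\in\Gamma^*(\bar x,M)$, then $E_d$ is admissible.

**Proof of Proposition 3.1.** Fix $y\in Y_0$ and put $u=D_xg(\bar x,y)d$. We first show that

$$-u-\varepsilon e\notin T(y)\quad\text{for all }\varepsilon>0.\tag{3.2}$$

Take $x^\nu=\bar x+t^\nu d^\nu\in M$ with $t^\nu\downarrow0$ and $d^\nu\to d$. Since $g$ is $C^1$, there is a neighbourhood $U$ of $y$ such that, for large $\nu$,

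$$g(x^\nu,y')\leqq\bar g(y')+t^\nu\big(u+\tfrac\varepsilon2e\big)\quad\text{for all }y'\in U.$$

If $-u-\varepsilon e\in T(y)$, then for large $\nu$ Lemma 2.1(ii) gives $y'\in U$ with $\bar g(y')<-t^\nu(u+\frac\varepsilon2e)$. Then $g(x^\nu,y')<0$, contrary to (2.1). This proves (3.2).

Now suppose that some $w\in T(y)$ satisfies $\theta^\top w<0$ for all $\theta\in E_d(y)$. Then the compact convex set $\{(\theta^\top w,\theta^\top u)\mid\theta\in F(y)\}$ does not meet $\mathbb R_+^2$. Separation gives $\beta_1,\beta_2\ge0$ with

$$\max_{\theta\in F(y)}\theta^\top(\beta_1w+\beta_2u)<0.$$

After a small increase of both coefficients and a rescaling, we may assume that $\beta_1>0$ and $\beta_2=1$. By linear programming duality, the maximum above equals

$$\min_{h\in\mathbb R^m}\ \max_{k\in I(y)}\big(\beta_1w_k+u_k+D\bar g_k(y)h\big).$$

Hence there are $h$ and $\varepsilon>0$ with $-u_k-\varepsilon\ge\beta_1w_k+D\bar g_k(y)h$ for all $k\in I(y)$. Lemma 2.1(i) gives $-u-\varepsilon e\in T(y)$, which contradicts (3.2). The proposition is proved.

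We return to the theorem.

(i) Under EMFCQ, (b) implies (a) by Theorem 3.1 applied to $\tilde f$.

Assume (a) and let $d\in\Gamma^*(\bar x,M)$. By Proposition 3.1, KKT($E_d,R$) holds. Multiplying (1.1) by $d$ yields

$$\psi_R(Df\,d)\ge0\quad\text{for all }d\in\Gamma^*(\bar x,M).\tag{3.3}$$

For $t>0$ let $\omega(t)$ be the supremum of $0$ and of the quotients

$$-\frac{\psi_R(f(x)-f(\bar x))}{\|x-\bar x\|},\qquad x\in M,\quad 0<\|x-\bar x\|\le\min\{t,1\}.$$

The function $\omega$ is bounded and non-decreasing. By (3.3) and compactness of the unit sphere, $\omega(t)\to0$ as $t\downarrow0$. Put

$$\tilde\omega(0)=0,\qquad\tilde\omega(t)=\frac1t\int_t^{2t}\omega(\tau)\,d\tau,\qquad\varrho(t)=\int_0^{2t}\tilde\omega(\tau)\,d\tau.$$

Then $\tilde\omega$ is continuous and $\tilde\omega\ge\omega$. Hence $\varrho$ is $C^1$, with $\varrho(0)=\varrho'(0)=0$ and $\varrho(t)\ge t\omega(t)$.

The map $\tilde f(x)=f(x)+\varrho(\|x-\bar x\|)e$ is therefore $C^1$ and has the required value and Jacobian at $\bar x$. Since $\psi_R(z+\tau e)\ge\psi_R(z)+\tau$ for $\tau\ge0$, it satisfies (2.2). Lemma 2.3 gives (b).

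(ii) Let $d\in\Gamma^*(\bar x,M)$ with $d\ne0$. The hypothesis, applied to $E_d$, gives $\lambda\in[1,R]^p$, $w\in\mathrm{co}(V_{E_d})$ and $\varepsilon>0$ with $\lambda^\top Df-w=\varepsilon d^\top$. As $wd\ge0$, we obtain $\psi_R(Df\,d)>0$.

If (2.2) failed along a sequence $x^\nu\to\bar x$ in $M$, then any accumulation point $d$ of $(x^\nu-\bar x)/\|x^\nu-\bar x\|$ would be a non-zero contingent direction with $\psi_R(Df\,d)\le0$. Thus (2.2) holds, and Lemma 2.3 applies. △

## 4. CONCLUSIONS

The multiplier rule of [11] for properly efficient points remains valid when both the constraint qualification and the conclusion are restricted to an admissible set of lower level multipliers. For $C^2$ lower level data at the reference point, multipliers of index at most $\max\{\kappa-2,0\}$ suffice, and this bound is optimal for every corank $\kappa$.

For real analytic lower level data, admissibility characterizes the compact multiplier sets that give a generally valid rule. If EMFCQ also holds, the resulting family of conditions contains all the information that local proper efficiency carries about the gradients of the objectives. Analyticity enters only through Lemma 2.1(ii), and we do not claim these converse results for general $C^1$ data.
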